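\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\sgn}{sgn}
\let\hat\widehat

\title{A Short Proof of the Phase Diagram for\\ Marginal Regression and the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse regression with a Gaussian design, the parameter space splits into
regions of exact recovery, almost full recovery and no recovery. Genovese, Jin
and Wasserman obtained this partition from a lower bound on the Hamming distance
of every procedure, together with matching upper bounds, stated without proof,
for marginal regression and the lasso. We give a short, self-contained proof of
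all three bounds.

For the lower bound, we move one coefficient to an intermediate value and apply
the law of large numbers. No optimal test or normal tail probability has to be
computed, and the original restriction on the sample size is not needed. For the
upper bounds, we treat the two procedures together by conditioning on the
response and on all columns but one. No eigenvalue of the design enters the
argument. The proof also identifies the logarithmic factor in the optimal rate.
\end{abstract}

\section{Introduction}

When the relevant variables in a regression are few and their effects are weak,
some selection errors cannot be avoided, and one would like to know how many.
The model is
\begin{equation}\label{model}
Y=X\beta+z,\qquad z\sim N(0,I_n),
\end{equation}
where $X=[x_1,\ldots,x_p]$ is an $n\times p$ matrix and most coordinates of
$\beta$ vanish. We are concerned with two procedures, each tuned by a number
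$t>0$. Marginal regression is
\[
\hat\beta_j=(x_j^TY)\,1\{|x_j^TY|\ge t\},
\]
and the lasso \cite{Tib} with penalty $\lambda=2t$ is a minimizer over $b$ of
\begin{equation}\label{lasso}
\norm{Y-Xb}^2+2t\norm{b}_1 .
\end{equation}

Genovese, Jin and Wasserman \cite{GJW} compared these procedures by their
expected number of sign errors. Their main result, Theorems 5--7 of that paper,
gives the optimal rate for a Gaussian design and says that both procedures
attain it. This is the phase diagram of our title. Their proof of the lower bound
takes several pages, and the proofs of the upper bounds are left out. A revised
version of the paper appeared as \cite{GJWY}; our theorem numbers and comments
refer to \cite{GJW}.

Our proof rests on two observations. First, both kinds of error at coordinate
$j$ can be measured in a single auxiliary model, where $\beta_j$ lies between
zero and its nonzero value. For the right choice of that value, only typical
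behavior in the auxiliary model matters. Second, the false positives of the lasso
can be bounded before anything is known about its accuracy, because its residual
is never longer than $Y$. Markov's inequality then shows that the lasso is
sparse, with a failure probability small enough to bound its false negatives.

Section \ref{sec:hamm} states the results and compares the argument with earlier
ones. Section \ref{sec:proof} contains the proofs.

\medskip
{\em Notation.} We write $\norm{\cdot}$ for the Euclidean norm and $\Phi$ for the
standard normal distribution function, and we set $\sgn(0)=0$. For a set $A$ of
indices, $H_A$ is the orthogonal projection onto the span of $\{x_k:k\in A\}$.
As in \cite{GJW}, $L(n)$ stands for a positive factor of the form $n^{o(1)}$.
A quantity is {\em negligible} if it is $O(p^{-K})$ for every $K$.

\section{Hamming Distance and the Three Regions}\label{sec:hamm}

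Let $X$, $\beta$ and $z$ in (\ref{model}) be independent, with
\begin{equation}\label{prior}
X_{ij}\stackrel{iid}{\sim}N(0,1/n),\qquad
\beta_j\stackrel{iid}{\sim}(1-\eps)\nu_0+\eps\nu_\tau ,
\end{equation}
where $\nu_v$ is the unit mass at $v$. For fixed $\theta>0$, $\vartheta\in(0,1)$
and $r>0$, let $p\to\infty$ with
\begin{equation}\label{calib}
n=p^{\theta},\qquad \eps=p^{-\vartheta},\qquad \tau=\sqrt{2r\log p}.
\end{equation}
(The display defining $\eps$ in \cite{GJW} has $p^{1-\vartheta}$, which is the
value of $p\eps$ used in its proofs.) The expected Hamming distance of a
procedure $\hat\beta=\hat\beta(X,Y)$ is
\[
d^*(\hat\beta)=\sum_{j=1}^pP\bigl(\sgn\hat\beta_j\ne\sgn\beta_j\bigr).
\]
Put
\[
q=\frac{(\vartheta+r)^2}{4r}=\vartheta+\frac{(r-\vartheta)^2}{4r},
\qquad t_*=\sqrt{2q\log p}.
\]
Then $t_*\le\tau$ exactly when $r\ge\vartheta$, and
\begin{equation}\label{balance}
e^{-t_*^2/2}=\eps\,e^{-(\tau-t_*)^2/2}=p^{-q}.
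\end{equation}

We begin with the lower bound. It is Theorem 5 of \cite{GJW}, without the
hypothesis $\theta>2(1-\vartheta)$.

\begin{theorem}\label{thm:LB}
In the model (\ref{model}), (\ref{prior}), (\ref{calib}), uniformly over all
procedures $\hat\beta$,
\[
d^*(\hat\beta)\ge
\begin{cases}
L(n)\,p^{1-q}, & r\ge\vartheta,\\
(1+o(1))\,p^{1-\vartheta}, & 0<r<\vartheta .
\end{cases}
\]
\end{theorem}

A remark after the proof shows that $L(n)=1/(7\tau)$ is admissible for large $p$.
The next theorem covers both procedures and a whole range of tuning parameters.

\begin{theorem}\label{thm:UB}
In the same model, suppose $\theta>1-\vartheta$, and let $t=\sqrt{2a\log p}$ for
a fixed $a>0$. If $\hat\beta$ is marginal regression or the lasso, then
\begin{equation}\label{UB}
d^*(\hat\beta)\le(1+o(1))\;p\,\bigl[\,2\Phi(-t)+\eps\,\Phi(t-\tau)\bigr].
\end{equation}
If $a>1-\theta$, then (\ref{UB}) holds with equality.
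\end{theorem}

Combining (\ref{UB}) with (\ref{balance}) and the bound
$\Phi(-v)\le e^{-v^2/2}/v$ for $v>0$, we obtain the rates in Theorems 6 and 7 of
\cite{GJW}.

\begin{cor}\label{cor}
Suppose $\theta>1-\vartheta$ and $t=t_*$. For marginal regression and for the
lasso,
\[
d^*(\hat\beta)\le
\begin{cases}
O\bigl(p^{1-q}/\sqrt{\log p}\bigr), & r>\vartheta,\\
(1+o(1))\,p^{1-\vartheta}, & 0<r\le\vartheta .
\end{cases}
\]
The second bound holds for every fixed $a\ge\vartheta$, and not only for $a=q$.
\end{cor}

Note that $q=\vartheta$ when $r=\vartheta$. For $r>\vartheta$, the optimal
Hamming distance has exact order $p^{1-q}/\sqrt{\log p}$, and $q>1$ if and only
if $r>\rho(\vartheta):=(1+\sqrt{1-\vartheta})^2$. So for $\theta>1-\vartheta$
there are three regions.
\begin{itemize}
\item {\em Exact recovery}, $r>\rho(\vartheta)$. Both procedures have $d^*\to0$.
\item {\em Almost full recovery}, $\vartheta<r<\rho(\vartheta)$. Every procedure
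has $d^*\to\infty$, while marginal regression and the lasso have $d^*=o(p\eps)$.
\item {\em No recovery}, $r<\vartheta$. Every procedure has
$d^*\ge(1+o(1))p\eps$, and so does no better asymptotically than $\hat\beta=0$.
\end{itemize}

One detail of the original statement needs correction. The tuning in \cite{GJW}
is $t=\min\{t_*,\tau\}$, which agrees with ours for $r\ge\vartheta$. For
$r<\vartheta$ it amounts to $a=r$, and the asserted bound can fail. Indeed, if
$1-\theta<r<\vartheta$, the equality in Theorem \ref{thm:UB} gives
$d^*=p^{1-r+o(1)}\gg p^{1-\vartheta}$ for both procedures. Corollary \ref{cor}
shows that it is enough to drop the minimum. We believe that \cite{GJWY} already
uses a larger threshold in this range, and we claim no credit for the correction.

\subsection{Comparison with earlier proofs of the lower bound}

The proof in \cite{GJW} integrates out the other $p-1$ coefficients and compares
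two Gaussian mixtures. It needs an eigenvalue bound over all sets of columns, an
$L^1$ approximation of one mixture, and Bennett's inequality.

It is known that the mixtures can be avoided by holding the other coefficients
fixed, and we use that idea. The closest results are those of Ji and Jin
\cite[Theorem 1.1]{JJ}, for any $n$ and any design with unit columns, and of
Ndaoud and Tsybakov \cite[Theorem 2.1]{NT}, for the minimax risk under a Gaussian
design; see also \cite{BNST}. These bounds are expressed through the exact Bayes
risk of a two-point problem. To reach Theorem \ref{thm:LB} by that route, one
finds the Bayes test, writes its errors as normal tails, bounds the tails from
below, and averages over the random length $\norm{x_j}$, on which the threshold
depends.

We replace these steps by one change of measure and the law of large numbers.
The device is the classical tilting argument of Cram\'er \cite{Cramer} and
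Chernoff \cite{Chernoff}. Since the two-point proofs are already short, the
saving over them is smaller than the saving over \cite{GJW}.

\subsection{Comparison with earlier work on the upper bounds}

The bound for marginal regression is not difficult; see
\cite[Lemma 2.1]{JJ} for its false negatives under more general designs. The
lasso is harder. Its standard analysis \cite{BRT} uses restricted eigenvalues
and requires $t$ to dominate $\max_j|x_j^Tz|\approx\sqrt{2\log p}$. The threshold
$t_*$ is below this level throughout the region of almost full recovery. The
leave-one-out analysis of Javanmard and Montanari \cite[Theorem 3.8]{JM} also
uses restricted eigenvalues, and it requires $t\ge8\sqrt{\log p}$.

Leaving out a column is itself a familiar idea. The selection criterion in
Lemma \ref{lem:loo} below, together with the independence of a null column from
the leave-one-out residual, was used by Drysdale et al.\ \cite{Drysdale} to
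approximate the number of false positives of a variant of the lasso. The same
statistic underlies the tests in \cite{LKJR,CMW}, whose power is studied in
\cite{WJ,CMW} for $n$ proportional to $p$. What we add is the use of the false
positive bound to control the false negatives (Steps 3 and 4 in Section
\ref{sec:UB}). This removes the need for restricted eigenvalues and for any bound
on $\hat\beta-\beta$. We know of no earlier written proof of the lasso bound in
the full range $\theta>1-\vartheta$.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:LB}}

Fix $j$ and write $x=x_j$. Let $P_u$ denote the model with $\beta_j$ set to the
number $u$ and everything else unchanged. Given $X$ and the other coefficients,
$Y$ is normal with identity covariance, and adding $h$ to $\beta_j$ shifts its
mean by $hx$. So for any event $A$ determined by $(X,Y)$,
\[
P_{u+h}(A)=E_u[1_AW_h],\qquad W_h=\exp\bigl(h\,x^Tz-h^2\norm{x}^2/2\bigr).
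\]
Take $A=\{\hat\beta_j>0\}$ and $u=\min\{t_*,\tau\}$. Then
\begin{equation}\label{key}
\begin{split}
P(\sgn\hat\beta_j\ne\sgn\beta_j)
&\ge(1-\eps)P_0(A)+\eps P_\tau(A^c)\\
&\ge(1-\eps)\,E\min\{W_{-u},\,\eps W_{\tau-u}\}.
\end{split}
\end{equation}
The last expression involves only the law of $(x,z)$, so it depends neither on
$j$ nor on the procedure. Now $x^Tz$ has mean $0$ and variance $1$, and
$\norm{x}^2\to1$ in probability. Hence
\[
W_h=e^{-h^2/2}\,p^{o_P(1)}\qquad\text{for }|h|\le\tau .
\]
If $r\ge\vartheta$, then $u=t_*$, and by (\ref{balance}) both terms of the
minimum are $p^{-q+o_P(1)}$. Its expectation is therefore at least $p^{-q-o(1)}$.
If $r<\vartheta$, then $u=\tau$, and the two terms are $p^{-r+o_P(1)}$ and
$\eps=p^{-\vartheta}$. The minimum then equals $\eps$ with probability tending
to one. Summing (\ref{key}) over $j$ proves the theorem. \qed

\medskip
{\em Remark (the logarithmic factor).} Let $r\ge\vartheta$. On the event
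$\{\norm{x}\le1,\ |x^Tz|\le1/\tau\}$ we have $W_h\ge e^{-1-h^2/2}$ for
$|h|\le\tau$, so the minimum in (\ref{key}) is at least $p^{-q}/e$. Conditioning
on $x$ shows that this event has probability at least
$P(\norm{x}\le1)\,(2\Phi(1/\tau)-1)\sim1/(\sqrt{2\pi}\,\tau)$. Since
$e\sqrt{2\pi}<7$, we get $d^*(\hat\beta)\ge p^{1-q}/(7\tau)$ for large $p$.

\subsection{Proof of Theorem \ref{thm:UB}}\label{sec:UB}

Choose $\kappa\in(1-\vartheta,\theta)$. If $a>1-\theta$, choose it so that also
$\kappa>1-a$. Set
\[
m=\lceil p^\kappa\rceil,\qquad D=\sqrt m\,\log p,\qquad \delta=D/\sqrt n .
\]
Both $p\eps/m$ and $\delta$ are $O(p^{-c})$ for some $c>0$. The number $s$ of
nonzero coefficients satisfies $P(s>m)\le\binom pm\eps^m\le(ep\eps/m)^m$, which
is negligible. Until the end of Step 4 we condition on $\beta$ and assume
$s\le m$. All $O(\cdot)$ and $o(\cdot)$ terms have deterministic bounds that are
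uniform in such $\beta$ and in the coordinate $j$.

We use two elementary lemmas, whose proofs follow this one. For
$J\subset\{1,\ldots,p\}$, let $b^J$ minimize (\ref{lasso}) among vectors
supported in $J$, and let $R^J=Y-Xb^J$. If there are several minimizers, fix any
choice that is a measurable function of $Y$ and $(x_k)_{k\in J}$.

\begin{lemma}\label{lem:loo}
We have $\norm{R^J}\le\norm{Y}$. For $j\in J$, put
$T=x_j^TR^{J\setminus\{j\}}$. Then $b^J_j=0$ if $|T|<t$, and
$\sgn b_j^J=\sgn T$ if $|T|>t$.
\end{lemma}

\begin{lemma}\label{lem:G}
Let $G$ be the event that all four of the quantities
\[
\bigl|\,\norm{z}-\sqrt n\,\bigr|,\qquad \norm{X\beta},\qquad
\max_j\tau\norm{x_j},\qquad \max_{|A|\le2m}\norm{H_Az}
\]
are at most $D$. Then $P(G^c)$ is negligible.
\end{lemma}

We also use the standard bound $0\le(\log\Phi)'(v)\le1+|v|$. Since
$\delta\log p\to0$, it gives
\begin{equation}\label{pert}
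\Phi\bigl(v+O(\delta\sqrt{\log p})\bigr)=(1+o(1))\,\Phi(v)
\qquad\text{for } v=O(\sqrt{\log p}).
\end{equation}

\medskip
{\em Step 1: both procedures threshold a conditionally normal statistic.}
Let $\cF_j$ be the $\sigma$-field generated by $Y$ and $(x_k)_{k\ne j}$. It is
also generated by $V_j=\beta_jx_j+z$ and $(x_k)_{k\ne j}$. The vector
$x_j-\beta_jV_j/(n+\beta_j^2)$ is centered, has covariance $I_n/(n+\beta_j^2)$,
and is uncorrelated with $V_j$ and with the other columns. All these vectors are
jointly Gaussian, so it is independent of $\cF_j$. Thus for every
$\cF_j$-measurable vector $R$,
\begin{equation}\label{cond}
x_j^TR\mid\cF_j\;\sim\;
N\left(\frac{\beta_j\,V_j^TR}{n+\beta_j^2},\ \frac{\norm{R}^2}{n+\beta_j^2}\right).
\end{equation}
In particular, $|x_j^TR|\ne t$ almost surely.

Let $R_j=Y$ for marginal regression and $R_j=R^{\{1,\ldots,p\}\setminus\{j\}}$
for the lasso. In both cases $R_j$ is $\cF_j$-measurable. By Lemma
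\ref{lem:loo}, the event $\mathcal E_j$ of a sign error at $j$ is, up to a null
set,
\[
\{|x_j^TR_j|>t\}\quad\text{if }\beta_j=0,\qquad\qquad
\{x_j^TR_j<t\}\quad\text{if }\beta_j=\tau .
\]

\medskip
{\em Step 2: false positives.}
Let $\beta_k=0$, and let $R$ be $\cF_k$-measurable with $\norm{R}\le\norm{Y}$.
The conditional law (\ref{cond}) of $x_k^TR$ is centered. On $G$, its standard
deviation is at most $\norm{Y}/\sqrt n\le1+2\delta$. Therefore
\begin{equation}\label{FP}
P(|x_k^TR|\ge t)\le\alpha:=2\Phi\Bigl(\frac{-t}{1+2\delta}\Bigr)+P(G^c)
=(2+o(1))\,\Phi(-t),
\end{equation}
where we used (\ref{pert}), Lemma \ref{lem:G} and $\Phi(-t)=p^{-a+o(1)}$. So
$P(\mathcal E_k)\le\alpha$ for both procedures. By Lemma \ref{lem:loo}, we also
have $P(b_k^J\ne0)\le\alpha$ for every fixed $J$.

\medskip
{\em Step 3: $R_j$ is close to $z$.}
For marginal regression, let $G_j=G$. For the lasso, let $G_j$ be the event that
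$G$ holds and the lasso without column $j$ selects at most $2m$ variables. To
select more, it must have more than $m$ false positives, whereas by Step 2 their
expected number is at most $p\alpha$. Markov's inequality and $P(G^c)\le\alpha$
give
\begin{equation}\label{markov}
P(G_j^c)\le\alpha+p\alpha/m .
\end{equation}

Work on $G_j$. The fitted vector $F=Y-R_j$ satisfies $F=H_AF$ for some $A$ with
$|A|\le2m$; for marginal regression, $F=0$. The inequality
$\norm{Y-F}\le\norm{Y}$ says that $\norm{F}^2\le2Y^TF=2(H_AY)^TF$. Hence
\[
\norm{F}\le2\norm{H_AY}\le2\norm{X\beta}+2\norm{H_Az}\le4D .
\]
It follows that $\norm{R_j-z}\le5D$. Also $\norm{V_j-z}\le D$ and
$\norm{z}=\sqrt n+O(D)$. So each of $V_j^TR_j$, $\norm{R_j}^2$ and
$n+\beta_j^2$ equals $n(1+O(\delta))$. The law (\ref{cond}) of $x_j^TR_j$ thus
has mean $\beta_j(1+O(\delta))$ and variance $1+O(\delta)$. By (\ref{pert}), on
$G_j$,
\begin{equation}\label{onG}
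P(\mathcal E_j\mid\cF_j)=(1+o(1))\cdot
\begin{cases}
2\Phi(-t), & \beta_j=0,\\
\Phi(t-\tau), & \beta_j=\tau .
\end{cases}
\end{equation}

\medskip
{\em Step 4: adding up the errors.}
For $\beta_j=\tau$, split the expectation of the random variable
$P(\mathcal E_j\mid\cF_j)$ over $G_j$ and $G_j^c$. (This does not require
$G_j\in\cF_j$.) For $\beta_j=0$, use Step 2. By (\ref{markov}) and (\ref{onG}),
\[
\sum_{j=1}^pP(\mathcal E_j)\le
p\alpha+(1+o(1))\,s\,\Phi(t-\tau)+p\alpha\Bigl(\frac sp+\frac sm\Bigr).
\]
Now average over $\beta$. The event $\{s>m\}$ contributes at most $pP(s>m)$,
which is negligible. Since $Es=p\eps$ is both $o(p)$ and $o(m)$, the last term
contributes $o(p\alpha)$. With (\ref{FP}), this proves (\ref{UB}).

Finally, let $a>1-\theta$. Then $p\alpha/m=p^{1-a-\kappa+o(1)}\to0$, so
$P(G_j)\to1$ uniformly when $s\le m$. For such $\beta$, (\ref{onG}) gives
\[
\sum_{j=1}^pP(\mathcal E_j)\ge(1-o(1))\bigl[\,2(p-s)\Phi(-t)+s\,\Phi(t-\tau)\bigr].
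\]
Averaging over $\beta$ yields equality in (\ref{UB}). \qed

\subsubsection{Proof of Lemma \ref{lem:loo}}

Comparing the values of (\ref{lasso}) at $b^J$ and at $0$ gives
$\norm{R^J}\le\norm{Y}$. For the second assertion, let
\[
f(v)=\min_b\bigl\{\norm{Y-vx_j-Xb}^2+2t\norm{b}_1\bigr\},
\]
where $b$ is supported in $J\setminus\{j\}$. The function $f$ is convex, and
$b_j^J$ minimizes $f(v)+2t|v|$. Inserting $b=b^{J\setminus\{j\}}$ gives
\[
f(v)\le f(0)-2vT+v^2\norm{x_j}^2 .
\]
So the one-sided derivatives satisfy $f'(0+)\le-2T\le f'(0-)$, and convexity
forces equality. The right and left derivatives of $f(v)+2t|v|$ at $0$ are
therefore $2(t-T)$ and $-2(t+T)$. If $|T|<t$, the only minimizer is $0$. If
$T>t$, every minimizer is positive, and if $T<-t$, every minimizer is negative.
\qed

\subsubsection{Proof of Lemma \ref{lem:G}}

For $g\sim N(0,I_k)$ and $v>0$,
\begin{equation}\label{chi}
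P\bigl(\bigl|\,\norm{g}-\sqrt k\,\bigr|>v\bigr)\le2e^{-v^2/2}.
\end{equation}
Indeed, for $w>0$ the Chernoff bound for the tail of $\chi^2_k$ beyond $kw^2$ is
$\exp\{-k(w^2-1-2\log w)/2\}$, which is at most $\exp\{-k(w-1)^2/2\}$.

By (\ref{chi}), the first quantity exceeds $D$ with probability at most
$2e^{-D^2/2}$. Each of the $p+1$ vectors $X\beta,\tau x_1,\ldots,\tau x_p$ has
the law of $\sigma g/\sqrt n$, with $g\sim N(0,I_n)$ and $\sigma\le\tau\sqrt m$.
For large $p$ we have $2\tau\sqrt m\le D$, so each has norm above $D$ with
probability at most $2e^{-n/2}$. Lastly, given $X$, the vector $H_Az$ is standard
normal on a space of dimension at most $2m$. There are at most $(p+1)^{2m}$ sets
$A$, and $D-\sqrt{2m}\ge D/2$ for large $p$. Altogether,
\[
P(G^c)\le2e^{-D^2/2}+2(p+1)e^{-n/2}+2(p+1)^{2m}e^{-m(\log p)^2/8},
\]
and each term is negligible. \qed

\begin{thebibliography}{99}

\bibitem{BRT}
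Bickel, P.~J., Ritov, Y. and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
{\em Ann. Statist.} {\bf 37} 1705--1732.

\bibitem{BNST}
Butucea, C., Ndaoud, M., Stepanova, N.~A. and Tsybakov, A.~B. (2018).
Variable selection with Hamming loss.
{\em Ann. Statist.} {\bf 46} 1837--1875.

\bibitem{CMW}
Celentano, M., Montanari, A. and Wei, Y. (2020).
The Lasso with general Gaussian designs with applications to hypothesis testing.
arXiv:2007.13716.

\bibitem{Chernoff}
Chernoff, H. (1952).
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of
observations. {\em Ann. Math. Statist.} {\bf 23} 493--507.

\bibitem{Cramer}
Cram\'er, H. (1938).
Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es.
{\em Actualit\'es Sci. Indust.} {\bf 736} 5--23.

\bibitem{Drysdale}
Drysdale, E., Peng, Y., Hanna, T.~P., Nguyen, P. and Goldenberg, A. (2019).
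The false positive control Lasso. arXiv:1903.12584.

\bibitem{GJW}
Genovese, C.~R., Jin, J. and Wasserman, L. (2009).
Revisiting marginal regression. arXiv:0911.4080.

\bibitem{GJWY}
Genovese, C.~R., Jin, J., Wasserman, L. and Yao, Z. (2012).
A comparison of the lasso and marginal regression.
{\em J. Mach. Learn. Res.} {\bf 13} 2107--2143.

\bibitem{JM}
Javanmard, A. and Montanari, A. (2018).
Debiasing the Lasso: optimal sample size for Gaussian designs.
{\em Ann. Statist.} {\bf 46} 2593--2622. Numbering as in arXiv:1508.02757.

\bibitem{JJ}
Ji, P. and Jin, J. (2012).
UPS delivers optimal phase diagram in high-dimensional variable selection.
{\em Ann. Statist.} {\bf 40} 73--103.

\bibitem{LKJR}
Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2020).
Fast and powerful conditional randomization testing via distillation.
arXiv:2006.03980.

\bibitem{NT}
Ndaoud, M. and Tsybakov, A.~B. (2020).
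Optimal variable selection and adaptive noisy compressed sensing.
{\em IEEE Trans. Inform. Theory} {\bf 66} 2517--2532. Numbering as in
arXiv:1809.03145.

\bibitem{Tib}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
{\em J. Roy. Statist. Soc. Ser. B} {\bf 58} 267--288.

\bibitem{WJ}
Wang, W. and Janson, L. (2020).
A power analysis of the conditional randomization test and knockoffs.
arXiv:2010.02304.

\end{thebibliography}

\end{document}
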